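# Orthogonal Machine Learning without Sparsity: Root-n Inference with Exponentially Many Dense Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-$n$ inference for a treatment effect with high-dimensional confounders usually requires a sparse or otherwise learnable nuisance. Non-Gaussian treatment noise is known to weaken this requirement. We show that it can remove it. In partially linear regression with independent, sub-Gaussian, non-normal treatment noise, we construct a $\sqrt n$-consistent and asymptotically normal estimator from $n\ge C\log p$ observations. The treatment may depend on the $p$ covariates through any dense vector of bounded norm, the outcome nuisance is unstructured, and the covariates may follow any sub-Gaussian law. That law is either known or learned from $Cp$ unlabeled covariate vectors. Both sample sizes are optimal in order for every such noise law, whereas normal noise requires $n$ of order $p$. The proof rests on a Lindeberg-type theorem that needs no independence: every sub-Gaussian vector has polynomially many exceptional directions, and every marginal nearly orthogonal to them is nearly a Gaussian scale mixture.

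## 1 Introduction

A seller who wants to learn the effect of price on demand may record far more features than transactions. Each feature can move both price and demand by a small amount, and there need be no short list of features that matter. Debiased machine learning handles such confounding by first estimating it. If the confounding is dense and the dimension far exceeds the sample size, no accurate first estimate exists.

We study this problem in the partially linear regression (PLR) model of Robinson (1988),

$$Y=\theta_0T+f_0(X)+\epsilon,\qquad T=g_0(X)+\eta,\tag{1}$$

where $X\in\mathbb R^p$, $\mathbb E[\epsilon\mid X,T]=0$ and $\mathbb E[\eta\mid X]=0$. For $s$-sparse linear nuisance functions, double machine learning estimates $\theta_0$ at rate $n^{-1/2}$ when $s=o(\sqrt n/\log p)$ (Chernozhukov et al., 2018). Mackey, Syrgkanis and Zadik (2018) discovered that non-Gaussian treatment noise permits second-order orthogonal moments. With standard Gaussian covariates they reached $s=o(n^{2/3}/\log p)$. Jin, Mackey and Syrgkanis (2025) extended this to every order. If $\eta$ is independent of $X$ and has a nonzero $(r+1)$-st cumulant, a first stage error $e$ yields an error $O(e^r+n^{-1/2})$ for $\theta_0$. All of these guarantees need the first stage error to vanish.

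Work on dense models relies on other structure. Bradic, Fan and Zhu (2022) allow dense outcome coefficients when the treatment equation is sparse or known. Lu (2026) treats fully dense linear models with $p$ proportional to $n$. Identification through non-Gaussianity goes back to Reiersøl (1950), and Reizinger et al. (2025) apply it to treatment effects through independent component analysis.

In this work we take $g_0(x)=\langle\gamma_0,x\rangle$, where $\gamma_0$ is any vector in the unit ball and $X$ is any sub-Gaussian vector. In addition to $n$ complete observations, we allow $N$ unlabeled observations of $X$ alone. These contain no treatments, so they do not reveal $\gamma_0$. For independent sub-Gaussian treatment noise we prove the following.

- If $\eta$ is not Gaussian, root-$n$ inference is possible once $n\ge C\log p$ and $n+N\ge Cp$ (Theorem 8). The second condition is unnecessary when the law of $X$ is known.
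- For every noise law, root-$n$ estimation is impossible if $n\le\log p$ or $n+N=o(p)$. If $\eta$ is Gaussian, it is impossible unless $p=O(n)$, even when the law of $X$ is known (Theorem 7).

Thus the largest tolerable dimension is linear in $n$ for Gaussian noise and exponential in $n$ for every other noise law in this class.

The idea is to make the first stage error nearly *Gaussian* on some subpopulation, without making it small. The moment generating function of non-Gaussian noise has a complex zero, and a nearly Gaussian error neither moves that zero nor creates another one nearby. The main task is to make the error nearly Gaussian using only $O(\log p)$ labeled observations, when the covariates may be dependent in any way.

Theorem 4 accomplishes this. Classical results say that *most* marginals of a high-dimensional vector are close to Gaussian scale mixtures (Sudakov, 1978; Diaconis and Freedman, 1984; Dasgupta, Hsu and Verma, 2006). They say nothing about a given direction such as $\gamma_0$. Theorem 4 handles *every* direction, after a correction chosen from a list of polynomial size. Its proof uses the comparison theorem of van Handel (2025) and a coupling of Hua, Song and Tudose (2026).

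**Notational conventions.** We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^p$ and assume $p\ge2$. A random vector $X$ is *$L$-sub-Gaussian* if $\mathbb Ee^{\langle u,X\rangle}\le e^{L^2\|u\|^2/2}$ for all $u$. In particular it is centered. The variable $\xi\sim N(0,1)$ is independent of everything else. The bounded Lipschitz distance $d$ between two laws is the largest difference in the expectation of a 1-Lipschitz function bounded by 1. We write $[u]_B$ for $u$ clipped to $[-B,B]$, and we count zeros with multiplicity. Constants $c,C$ may change between lines and never depend on $n$, $N$ or $p$.

## 2 Z-Estimation with Dense Nuisance Functions and Orthogonality

We observe $n$ independent copies of $(X,T,Y)$ from (1) and $N\ge0$ further independent copies of $X$. Fix known constants $L\ge1$ and $\delta>0$.

**Assumption 1.**

1. ***Independence.*** $\eta$ is independent of $X$ and $L$-sub-Gaussian.
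2. ***Regularity of the outcome.*** $\mathbb EY^4\le L^4$ and $\mathbb E[\epsilon^2\mid X,T]\ge L^{-2}$.
3. ***Non-Gaussianity.*** $d(\eta,\sigma\xi)\ge\delta$ for all $\sigma\ge0$.

**Assumption 2** (Dense linear treatment nuisance)**.** $X$ is $L$-sub-Gaussian, and $g_0(x)=\langle\gamma_0,x\rangle$ for some $\gamma_0\in\mathbb B$.

The law of $\eta$ is unknown. Every nondegenerate non-Gaussian law satisfies Assumption 1.3 for some $\delta$. Any other fixed bound on $\|\gamma_0\|$ can be absorbed into $L$ by rescaling $X$.

*Main Question.* For which $(n,N,p)$ do there exist an estimator $\hat\theta$ and a standard error $\hat s$ such that

$$\frac{\hat\theta-\theta_0}{\hat s}\stackrel d\to N(0,1)\qquad\text{and}\qquad\Pr(\hat s\le C/\sqrt n)\to1\tag{2}$$

along every sequence of distributions satisfying the assumptions? Since the sequence is arbitrary, (2) gives uniformly valid confidence intervals of length $O(n^{-1/2})$.

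### 2.1 Orthogonality of Every Order

Let $M_\eta(z)=\mathbb Ee^{z\eta}$ for $z\in\mathbb C$. The two results of this subsection are proved in Appendix A.

**Lemma 1.** *There is $R=R(L,\delta)$ such that, under Assumption 1, $M_\eta$ has a zero in $\{|z|\le R\}$.*

**Definition 1** (Candidates)**.** A *candidate* is a pair of functions $g:\mathbb R^p\to\mathbb R$ and $\omega:\mathbb R^p\to[0,1]$ whose residual $U=T-g(X)$ satisfies $\mathbb Ee^{t|U|}\le2e^{8L^2t^2}$ for all $t\ge0$. Its transforms are

$$A(z)=\mathbb E\big[\omega(X)e^{z(g_0(X)-g(X))}\big],\qquad M(z)=\mathbb E\big[\omega(X)e^{zU}\big]=M_\eta(z)A(z).$$

The candidate is *$c_0$-good* if $\mathbb E\omega(X)\ge c_0$ and $A$ has no zero in $\{|z|\le4R\}$.

Here $g$ is a guess for $g_0$, and the weight $\omega$ selects a subpopulation. A good candidate need not be accurate. For example, if $\omega\equiv1$ and $g_0(X)-g(X)$ is Gaussian, then $A$ has no zeros at all.

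**Proposition 2.** *Let Assumption 1 hold. Suppose that $A$ has no zero in $\{|z|\le r\}$, and that $M$ has no zero on $\{|z|=r\}$ and $K$ zeros inside. Define the real function*

$$\psi(u)=\frac1{2\pi i}\oint_{|z|=r}\frac{e^{zu}}{M(z)}\,dz .$$

*Then $\mathbb E\psi(\eta+t)=0$ for every $t\in\mathbb R$, and*

$$\mathbb E[\omega(X)U\psi(U)]=K,\qquad\mathbb E[\omega(X)Y\psi(U)]=K\theta_0.$$

Consequently, for this $\psi$, the moment $(Y-\theta_0T-f(X))\,\psi(T-g(X))$ has conditional mean zero for *all* $f$ and $g$. It is orthogonal to every order in the sense of Mackey et al. (2018).

We claim no novelty for this device. Zeros of transforms are a classical source of incompleteness in location families (Mattner, 1993). Nuisance-free and higher-order orthogonal moments are developed for likelihood models by Bonhomme (2012) and Bonhomme, Jochmans and Weidner (2026). We also recall seeing contour instruments proposed for the PLR model with an accurate first stage, although we cannot supply a reference. Our contribution is to find a good candidate when $g_0$ cannot be learned.

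## 3 Zero-free First Stage Errors and Root-n Consistency

We first show that it suffices to have a good candidate somewhere in an exponentially long list. For a function $F$ analytic on $\mathbb D=\{|z|<5R\}$ with $F(0)\ne0$, let

$$J(F)=\sum_{z:\,F(z)=0}\log_+\frac{4R}{|z|}=\frac1{2\pi}\int_0^{2\pi}\log\frac{|F(4Re^{it})|}{|F(0)|}\,dt .$$

The second equality is Jensen's formula. We have $J(M)=J(M_\eta)+J(A)$. The first term is the same for all candidates. The second is nonnegative and vanishes for a good candidate. So we can search for a good candidate by minimizing $J(M)$, without knowing $M_\eta$.

Form three disjoint folds of $n'=\lfloor n/3\rfloor$ labeled observations. Let $\mathcal L$ be a finite list of candidates, which may depend on the first fold and on the unlabeled data.

1. *First stage.* For each candidate, average $\omega(X)e^{z[U]_B}$ over the second fold to obtain $\tilde M(z)$. Among candidates with $\tilde M(0)\ge c_0/2$, select one that minimizes $J(\tilde M)$. Then select $r\in[R,2R]$ to maximize $\min_{|z|=r}|\tilde M(z)|$.

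2. *Second stage.* For the selected candidate, average $\omega(X)e^{zU}$ and $\omega(X)Ye^{zU}$ over the third fold to obtain $\hat M(z)$ and $\hat H(z)$. Let $\hat K$ be the number of zeros of $\hat M$ in $\{|z|<r\}$, and set

$$\hat\theta=\frac1{2\pi i\hat K}\oint_{|z|=r}\frac{\hat H}{\hat M}\,dz,\qquad \hat\phi_t=\frac{\omega(X_t)}{2\pi i\hat K}\oint_{|z|=r}\Big(Y_t-\frac{\hat H}{\hat M}\Big)\frac{e^{zU_t}}{\hat M}\,dz,\qquad \hat s=\frac1{n'}\Big(\sum_t\hat\phi_t^2\Big)^{1/2}.$$

If any step is undefined, set $(\hat\theta,\hat s)=(0,1)$. Equivalently, $\hat\theta$ is the $Z$-estimate that solves $\sum_t\omega(X_t)(Y_t-\theta U_t)\hat\psi(U_t)=0$, where $\hat\psi$ is $\psi$ with $\hat M$ in place of $M$.

**Theorem 3.** *There are constants $B,C$, depending only on $L,\delta,c_0$, with the following property. Suppose that $n\to\infty$, Assumption 1 holds, $\log|\mathcal L|\le n/C$, and $\mathcal L$ contains a $c_0$-good candidate with probability tending to one. Then (2) holds.*

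The proof is in Appendix B.

### 3.1 Sufficient Conditions for the First Stage

A net of $\mathbb B$ would give a list of size $e^{Cp}$, which is far too long. If $X$ has independent coordinates, Lindeberg's theorem suggests a short list: remove the few large coefficients of $\gamma_0$, and the rest contributes a nearly Gaussian error. We now show that every sub-Gaussian law has a substitute for the coordinate directions.

For $v=(v_1,\dots,v_m)\in\mathbb B^m$, define the scale function

$$S_v(x)=\Big(\frac1m\sum_{j=1}^m\langle v_j,x\rangle^2\Big)^{1/2}.$$

**Definition 2** (Lindeberg sets)**.** A finite set $V\subset\mathbb B$ is an *$(m,\alpha)$-Lindeberg set* for $X$ if, for every $b\in\mathbb B$ with $\max_{u\in V}|\langle b,u\rangle|\le1/m$, there is $v\in V^m$ such that

$$d\Big(\big(\langle b,X\rangle,\,S_v(X)\big),\ \big(S_v(X)\,\xi,\,S_v(X)\big)\Big)\le\alpha.\tag{3}$$

In words, $\langle b,X\rangle$ is approximately normal given the observable scale $S_v(X)$.

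**Theorem 4** (Lindeberg theorem for sub-Gaussian vectors)**.** *For all $L\ge1$ and $\alpha>0$ there are $m$ and $C$ such that every $L$-sub-Gaussian vector in $\mathbb R^p$ has an $(m,\alpha)$-Lindeberg set of size at most $p^C$.*

The proof is in Appendix C. Scale mixtures cannot be avoided, since $X$ may be a Gaussian vector times a bounded random scalar. Polynomial size cannot be avoided either. For independent random signs and small $\alpha$, each coordinate vector must correlate with an element of $V$, which forces $|V|\ge p/m^2$.

The next two lemmas, proved in Appendix D, turn a Lindeberg set into a list and construct one from unlabeled data.

**Lemma 5.** *There are $\alpha,c_0,C>0$, depending only on $L$ and $R$, such that the following holds under Assumptions 1 and 2. From an integer $m$ and a finite set $V\subset\mathbb B$ one can construct a list of at most $C(2|V|+1)^{m^2+m}$ candidates. If $V$ is an $(m,\alpha)$-Lindeberg set for $X$, the list contains a $c_0$-good candidate.*

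**Lemma 6.** *For all $L\ge1$ and $\alpha>0$ there are $m$ and $C$ such that the following holds. From $N'\ge Cp$ independent copies of an $L$-sub-Gaussian vector $X$ one can construct a set of size at most $p^C$ that is an $(m,\alpha)$-Lindeberg set for $X$ with probability at least $1-Ce^{-N'/C}$.*

## 4 Partially Linear Regression with Dense Confounding

### 4.1 Limitations: Three Barriers

The following lower bounds hold even if the noise laws are known and $f_0$ is linear.

**Theorem 7.** *Let $\nu$ be any sub-Gaussian law with variance one, and let $L$ be sufficiently large in terms of $\nu$. Consider the distributions satisfying Assumptions 1.1, 1.2 and 2 in which $\eta\sim\nu$, $f_0$ is linear, and $\epsilon\sim N(0,1)$ is independent of $(X,T)$. Let*

$$\mathcal R(t)=\inf_{\hat\theta}\sup\Pr(|\hat\theta-\theta_0|\ge t),$$

*where the supremum is over these distributions.*

1. ***Gaussian barrier.*** *If $\nu=N(0,1)$, then $\mathcal R(c\min\{1,\sqrt p/n\})\ge1/4$ for a universal $c>0$. This holds even if $X\sim N(0,I_p)$ is known.*
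2. ***Dimension barrier.*** *If $n\to\infty$ and $p\ge e^n$, then $\liminf\mathcal R(1/2)\ge1/2$. This holds even if the law of $X$ is known.*
3. ***Design barrier.*** *If $n\to\infty$ and $n+N=o(p)$, then $\liminf\mathcal R(a/\sqrt n)\ge1/2$ for every $a>0$. This holds even if $\mathrm{Cov}(X)=I_p$ is known.*

The proof is in Appendix E. Part 1 adapts the standard argument for estimating dense signal strength (Verzelen and Gassiat, 2018). Parts 2 and 3 hide a copy of the treatment noise among the covariates.

### 4.2 Power: Exponentially Many Confounders under Non-Gaussian Treatment

Up to constants in the sample sizes, these are the only barriers.

**Theorem 8** (Main Theorem)**.** *For all $L\ge1$ and $\delta>0$ there are a constant $C$ and estimators $(\hat\theta,\hat s)$ such that (2) holds whenever Assumptions 1 and 2 hold, $n\to\infty$, and*

$$n\ge C\log p,\qquad n+N\ge Cp.$$

*If the law of $X$ is known, the second inequality is not needed.*

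*Proof.* Take $R$ from Lemma 1 and $\alpha,c_0$ from Lemma 5. Apply Lemma 6 to the $N+n'$ covariate vectors in the unlabeled sample and the first fold. If the law of $X$ is known, apply Theorem 4 instead. Lemma 5 then gives a list of size at most $p^{C'}$, with $C'=C'(L,\delta)$, that contains a $c_0$-good candidate with probability tending to one. For $C$ large enough, Theorem 3 applies. ∎

**Remark** (Arbitrary covariance). Suppose instead that $\Sigma=\mathrm{Cov}(X)$ is invertible, $\Sigma^{-1/2}X$ is $L$-sub-Gaussian, and $\gamma_0^\top\Sigma\gamma_0\le1$. Half of the $N+n'$ covariate vectors give a sample covariance with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability tending to one. Then $\sqrt2\,\hat\Sigma^{-1/2}X$ satisfies Assumption 2 with constant $2L$. So the eigenvalues of $\Sigma$ play no role.

### 4.3 Application to Sparse Models and Locally Dependent Covariates

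Subtracting pilot fits, trained on independent data, from $T$ and $Y$ preserves model (1). For a linear treatment pilot, the bounds on $\gamma_0$ and $Y$ therefore need only hold after this subtraction. In the sparse setting of Mackey et al. (2018), the covariate law is known and the Lasso error is bounded when $s\le cn/\log p$. Theorem 8 thus covers that whole range with coefficients of any size. For coefficient vectors of bounded norm, it covers every $s\le p$.

Unlabeled data can also be dispensed with under local dependence. A *dependency graph* for $X$ is a graph on its coordinates in which disjoint sets of coordinates with no edge between them are independent.

**Corollary 9.** *Let Assumptions 1 and 2 hold, and suppose that $X$ has an unknown dependency graph of maximum degree at most $D$. Then an explicit list of polynomial size yields (2) with $N=0$, provided that $n\to\infty$ and $n\ge C(L,\delta,D)\log p$.*

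The proof is in Appendix D.

## 5 Conclusion

With independent non-Gaussian treatment noise, root-$n$ inference does not require either nuisance function to be consistently estimable. It is enough to make the error in the treatment nuisance nearly Gaussian on a subpopulation. Given enough unlabeled covariates, $O(\log p)$ labeled observations achieve this for every sub-Gaussian design. Our lower bounds show that both sample sizes have the right order.

These results concern statistical possibility. The constants come from compactness arguments and may be very large. We do not claim that the asymptotic variance is optimal, or that a Lindeberg set for a general design is computed efficiently by our construction.

## A Proofs of Lemma 1 and Proposition 2

**Lemma 1.** Suppose the lemma fails. Then there are variables $\eta_j$ satisfying Assumptions 1.1 and 1.3 whose transforms have no zero in $\{|z|\le j\}$. A subsequence converges in law to an $L$-sub-Gaussian variable $\eta_\infty$. By uniform integrability, the transforms converge locally uniformly.

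The limit equals 1 at the origin, so it has no zeros by Hurwitz's theorem. It is bounded by $e^{L^2|z|^2/2}$, so by Hadamard's factorization theorem it is the exponential of a polynomial of degree at most two. Hence $\eta_\infty$ has the law of $\sigma\xi$ for some $\sigma\ge0$. This contradicts $d(\eta_j,\sigma\xi)\ge\delta$. ∎

**Proposition 2.** The function $\psi$ is real because $M(\bar z)=\overline{M(z)}$. The integrand is bounded by a constant times $e^{r|u|}$, so Fubini's theorem applies below. Cauchy's theorem and the argument principle give

$$\mathbb E\psi(\eta+t)=\frac1{2\pi i}\oint\frac{e^{zt}}{A(z)}\,dz=0,\qquad \mathbb E[\omega(X)U\psi(U)]=\frac1{2\pi i}\oint\frac{M'(z)}{M(z)}\,dz=K.$$

By independence, the first identity implies $\mathbb E[\psi(U)\mid X]=0$. Moreover, $\mathbb E[Y-\theta_0U\mid X,T]=f_0(X)+\theta_0g(X)$ is a square-integrable function of $X$. Therefore $\mathbb E[\omega(X)(Y-\theta_0U)\psi(U)]=0$. ∎

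## B Proof of Theorem 3

All constants in this appendix depend only on $L,\delta,c_0$. We condition on a list $\mathcal L$ that contains a $c_0$-good candidate.

### B.1 The first stage

Let $B_0=2e^{8L^2(5R)^2}$, which bounds every transform $M$ on $\mathbb D$. Let $\mathcal H$ be the set of analytic functions $F$ on $\mathbb D$ with $|F|\le B_0+1$ and $|F(0)|\ge c_0/4$. By Montel's theorem, $\mathcal H$ is compact under locally uniform convergence.

The functional $F\mapsto\max_{r\in[R,2R]}\min_{|z|=r}|F(z)|$ is continuous on $\mathcal H$. It is positive because $F$ has finitely many zeros in $\{|z|\le2R\}$. So it is at least $2c_1$ on $\mathcal H$, for some $c_1>0$.

The functional $J$ is also continuous on $\mathcal H$, by Hurwitz's theorem. Indeed, the zeros stay away from the origin, and $\log_+(4R/|z|)$ is continuous elsewhere and vanishes for $|z|\ge4R$. By uniform continuity there is $0<\tau\le\min\{1,c_0/4,c_1\}$ such that

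$$F_1,F_2\in\mathcal H,\quad\sup_{\mathbb D}|F_1-F_2|\le\tau\quad\Longrightarrow\quad|J(F_1)-J(F_2)|\le\tfrac14 .$$

Choose $B$ so that $2\,\mathbb E[e^{5R|U|}\mathbf 1\{|U|>B\}]\le\tau/2$ for all candidates. This bounds the bias from clipping. The functions $z\mapsto\omega(x)e^{z[u]_B}$ are uniformly bounded and uniformly Lipschitz on $\mathbb D$. Apply Hoeffding's inequality on a fixed finite net of $\mathbb D$ and take a union bound. With probability at least $1-C'|\mathcal L|e^{-n/C'}$,

$$\sup_{\mathbb D}|\tilde M-M|\le\tau\quad\text{for every candidate in }\mathcal L.$$

This probability tends to one if $\log|\mathcal L|\le n/(2C')$.

On this event the good candidate is retained. For every retained candidate, both $M$ and $\tilde M$ lie in $\mathcal H$. The good candidate has $J(M)=J(M_\eta)$, so the selected candidate has $J(M)\le J(M_\eta)+1/2$. Hence its error transform satisfies $J(A)\le1/2<\log2$. A zero of $A$ in $\{|z|\le2R\}$ would contribute at least $\log2$. We conclude that

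$$A\text{ has no zero in }\{|z|\le2R\},\qquad\min_{|z|=r}|M(z)|\ge2c_1-\tau\ge c_1.\tag{4}$$

By Lemma 1, $M$ has $K\ge1$ zeros in $\{|z|<r\}$.

### B.2 Asymptotic normality

Condition on a first stage satisfying (4). Let $H(z)=\mathbb E[\omega(X)Ye^{zU}]$. By Proposition 2, $\theta_0=(2\pi iK)^{-1}\oint H/M\,dz$. Put

$$e_n=\sup_{|z|=r}\big(|\hat M-M|+|\hat H-H|\big).$$

On $\{|z|=3R\}$, the variances of $\hat M(z)$ and $\hat H(z)$ are at most $\mathbb E[(1+Y^2)e^{6R|U|}]/n'\le C/n$. Cauchy's integral formula on this larger circle gives $\mathbb Ee_n^2\le C/n$.

On the event $e_n\le c_1/2$, Rouché's theorem gives $\hat K=K$. Therefore

$$\hat\theta-\theta_0=\frac1{2\pi iK}\oint\frac{\hat H-(H/M)\hat M}{\hat M}\,dz .$$

The numerator equals $(\hat H-H)-(H/M)(\hat M-M)=O(e_n)$. Replacing the denominator by $M$ thus changes the integral by $O(e_n^2)$, and

$$\hat\theta-\theta_0=\frac1{n'}\sum_t\phi_t+O_P(1/n),\qquad \phi=\frac{\omega(X)}{2\pi iK}\oint\Big(Y-\frac HM\Big)\frac{e^{zU}}{M}\,dz .$$

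The variable $\phi$ is real and has mean zero. It satisfies $|\phi|\le C(1+|Y|)e^{2R|U|}$, so $\mathbb E|\phi|^3\le C$ by Hölder's inequality. Also, $\phi$ is the sum of $\epsilon\,\omega(X)\psi(U)/K$ and a function of $(X,T)$. Hence

$$\mathbb E\phi^2\ge\frac{\mathbb E[\omega(X)^2\psi(U)^2]}{L^2K^2}\ge\frac1{L^2\,\mathbb EU^2}\ge c,$$

where we applied Cauchy–Schwarz to $\mathbb E[\omega(X)U\psi(U)]=K$. The Berry–Esseen theorem now applies uniformly to the average of the $\phi_t$.

Finally, on the same event, $|\hat\phi_t-\phi_t|\le Ce_n(1+|Y_t|)e^{2R|U_t|}$. Together with the third moment bound, this gives $n'\hat s^2-\mathbb E\phi^2\to0$ in probability, uniformly. Slutsky's theorem yields (2). ∎

## C Proof of Theorem 4

Let $G\sim N(0,I_p)$. Write $X\preceq X'$ if $\mathbb EF(X)\le\mathbb EF(X')$ for all convex $F$. We use the following known results.

- **(F1)** If $X$ is $1$-sub-Gaussian, then $X\preceq c_*G$ for a universal constant $c_*\ge1$ (van Handel, 2025, Theorem 1.1, which builds on work of Talagrand and J. Liu).
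- **(F2)** If $X$ is finitely supported and $X\preceq G/2$, there is a coupling with $\mathbb E[G\mid X]=X$ in which each conditional law of $G$ given $X$ has a log-concave density with respect to $N(0,I_p)$ (Hua, Song and Tudose, 2026, Proposition 3.3).
- **(F3)** A law with a log-concave density with respect to $N(0,I_p)$ satisfies $\mathrm{Var}\,h\le\mathbb E\|\nabla h\|^2$ for smooth $h$ (Brascamp and Lieb, 1976).
- **(F4)** For $d_1\times d_2$ matrices $A_i$ and independent standard normals $\xi_i$, we have $\mathbb E\|\sum_i\xi_iA_i\|_{\rm op}\le(2\log(d_1+d_2)\sum_i\|A_i\|_{\rm op}^2)^{1/2}$ (a consequence of Tropp, 2015, Theorem 4.1.1).
- **(F5)** If a centered Gaussian process has expected supremum $w$, its index set can be covered by $\exp(Cw^2/\tau^2)$ balls of radius $\tau$ in the canonical metric (Sudakov's inequality; Vershynin, 2018, Theorem 7.4.1).

### C.1 Reduction to a Gaussian coupling

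For laws $P,P'$ on $\mathbb R^p$, let $\rho_m(P,P')$ be the supremum, over $b\in\mathbb B$ and $v\in\mathbb B^m$, of the distance $d$ between the laws of $(\langle b,X\rangle,S_v(X))$ under $P$ and under $P'$. For any coupling of $X\sim P$ and $X'\sim P'$, we have $\rho_m(P,P')\le2\,\mathbb E\|X-X'\|$.

If $F$ is 1-Lipschitz, then $s\mapsto\mathbb EF(s\xi,s)$ is 2-Lipschitz. The triangle inequality therefore shows that

$$\text{an }(m,\alpha)\text{-Lindeberg set for }P'\text{ is an }\big(m,\alpha+3\rho_m(P,P')\big)\text{-Lindeberg set for }P.\tag{5}$$

Dividing $X$ by $2c_*L$ changes the distance in (3) by at most that factor. By (F1), we may thus assume $X\preceq G/2$. Conditional expectations of $X$ given finite partitions satisfy the same relation and approximate $X$ in $L^1$. By (5), we may also assume that $X$ is finitely supported, with probabilities $\pi_x$. All bounds below are independent of the size of the support.

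By (F2) and (F3), we can write

$$G=X+W,$$

where, conditionally on $X$, the vector $W$ is centered and satisfies the inequality in (F3). By Jensen's inequality, $\mathbb E|\langle b,X\rangle|^k\le\mathbb E|\xi|^k$ for $b\in\mathbb B$ and $k\ge1$.

### C.2 The conditional cumulants have small covering numbers

For $k\ge2$, let $\mathcal K_k(x)$ be the $k$-th cumulant tensor of $W$ given $X=x$, viewed as a $p\times p^{k-1}$ matrix. We claim that

$$\|\mathcal K_k(x)\|_{\rm op}\le(k-1)!.\tag{6}$$

To prove this, work conditionally on $X=x$. Define the tensor-valued Appell polynomials

$$P_j(w)=\nabla_t^j\,\frac{e^{\langle t,w\rangle}}{\mathbb Ee^{\langle t,W\rangle}}\Big|_{t=0}.$$

The ratio has mean one at $w=W$, and its product with $W$ has mean $\nabla\log\mathbb Ee^{\langle t,W\rangle}$. Hence, for $j\ge1$,

$$\mathbb EP_j(W)=0,\qquad\mathbb E[W\otimes P_j(W)]=\mathcal K_{j+1}(x).$$

For a symmetric $j$-tensor $\Xi$ with slices $\Xi_1,\dots,\Xi_p$, we have $\partial_i\langle\Xi,P_j(w)\rangle=j\langle\Xi_i,P_{j-1}(w)\rangle$. Using (F3) and induction from $P_0=1$,

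$$\mathbb E\langle\Xi,P_j(W)\rangle^2\le j^2\sum_i\mathbb E\langle\Xi_i,P_{j-1}(W)\rangle^2\le(j!)^2\|\Xi\|_F^2 .$$

The final bound extends to all tensors, since symmetrization does not increase the Frobenius norm. Also $\mathbb E\langle u,W\rangle^2\le\|u\|^2$. Cauchy–Schwarz gives $|\langle\mathcal K_{j+1}(x),u\otimes\Xi\rangle|\le j!\,\|u\|\,\|\Xi\|_F$, which is (6).

Now let $\kappa_{k,b}(x)=b^\top\mathcal K_k(x)\,b^{\otimes(k-1)}$ be the $k$-th conditional cumulant of $\langle b,W\rangle$. The Gaussian process $b\mapsto\sum_x\xi_x\sqrt{\pi_x}\,\kappa_{k,b}(x)$ has canonical metric $\|\kappa_{k,b}-\kappa_{k,b'}\|_{L^2(\pi)}$. By (6) and (F4), its expected supremum over $\mathbb B$ is at most

$$\mathbb E\Big\|\sum_x\xi_x\sqrt{\pi_x}\,\mathcal K_k(x)\Big\|_{\rm op}\le(k-1)!\sqrt{2\log(p+p^{k-1})}.$$

By (F5), for every $\tau>0$,

$$\{\kappa_{k,b}:b\in\mathbb B\}\text{ is covered by }p^{C(k,\tau)}\text{ balls of radius }\tau\text{ in }L^2(\pi).\tag{7}$$

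Related matrix bounds for third-moment tensors appear in Eldan (2013). The logarithmic complexity of bounded quadratic forms underlies Aaronson (2007).

### C.3 Construction of the Lindeberg set

Put $\sigma_b^2(x)=\|b\|^2-\kappa_{2,b}(x)$, which lies in $[0,1]$. Fix $m\ge2$. Partition $\mathbb B$ into classes so that, within each class, each of the following varies by at most $1/m$:

- (i) the norm $\|b\|$;
- (ii) the functions $\kappa_{k,b}$ for $2\le k\le m$, measured in $L^2(\pi)$;
- (iii) the numbers $\mathbb E[\langle b,X\rangle^k\sigma_b^{2l}(X)]$ for $0\le k,l\le m$.

The quantities in (i) and (iii) are bounded in terms of $m$. By (7), $p^{C(m)}$ classes suffice.

In each class, choose a longest sequence $v_1,v_2,\dots$ of at most $m$ elements such that $|\langle v_i,v_j\rangle|\le1/m$ for $i\ne j$. Repetitions are allowed. Let $V$ consist of all chosen vectors, so that $|V|\le mp^{C(m)}$.

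Suppose $b\in\mathbb B$ satisfies $|\langle b,u\rangle|\le1/m$ for all $u\in V$. The sequence $v$ chosen in the class of $b$ must have length exactly $m$, since otherwise $b$ could be appended to it.

It remains to show that the distance in (3) for this pair $(b,v)$ tends to zero as $m\to\infty$, uniformly in $p$, $X$ and $b$. To this end, take any sequence of such instances with $m\to\infty$. In what follows, $k$ and $l$ are fixed.

### C.4 An application of Cramér's theorem

Write

$$\zeta_k=\mathbb E\xi^k,\qquad a_k(x)=\frac1m\sum_{j=1}^m\langle v_j,x\rangle^k,\qquad\mu_{k,b}(x)=\mathbb E[\langle b,W\rangle^k\mid X=x].$$

By Isserlis' formula and near orthogonality, $\mathrm{Cov}(\langle v_i,G\rangle^k,\langle v_j,G\rangle^k)=O(1/m)$ for $i\ne j$. Together with (i), this gives

$$\frac1m\sum_j\langle v_j,G\rangle^k-\zeta_k\|b\|^k\to0\quad\text{in }L^2.$$

Substitute $G=X+W$, expand the power, and take the conditional expectation given $X$. Moments are fixed polynomials in the cumulants, and the cumulants are bounded by (6). So (ii) gives $\|\mu_{i,v_j}-\mu_{i,b}\|_{L^2(\pi)}=O(1/m)$ for $i\le k$. By Cauchy–Schwarz,

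$$\sum_{i=0}^k\binom ki a_i(X)\,\mu_{k-i,b}(X)-\zeta_k\|b\|^k\to0\quad\text{in }L^1.\tag{8}$$

The random elements $\big((a_k(X))_{k\ge0},(\mu_{k,b}(X))_{k\ge0},\|b\|\big)$ are tight in the product topology. Let $((a_k),(\mu_k),s)$ be any subsequential limit in law. Before the limit, both sequences are moment sequences of probability measures. Positive semidefiniteness of Hankel matrices is preserved under limits. By Hamburger's theorem, $(a_k)$ and $(\mu_k)$ are therefore almost surely moment sequences of probability measures as well.

By (8), the convolution of these two measures has the moments of $N(0,s^2)$, so it equals $N(0,s^2)$. Cramér's decomposition theorem says that both convolution factors of a normal law are normal, possibly degenerate. Since $\mu_1=0$, the first factor is $N(0,s^2-\mu_2)$. This holds for every subsequential limit, and so

$$a_k(X)-\zeta_k\sigma_b^k(X)\to0\tag{9}$$

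in probability. The convergence also holds in $L^1$, since these variables are bounded in $L^2$.

### C.5 Transfer to the direction $b$

By (i) and (ii), $\|\sigma_{v_j}^{2l}-\sigma_b^{2l}\|_{L^2(\pi)}=O(1/m)$. Using (iii), then this bound, then (9), we obtain

$$\mathbb E[\langle b,X\rangle^k\sigma_b^{2l}]=\frac1m\sum_j\mathbb E[\langle v_j,X\rangle^k\sigma_{v_j}^{2l}]+o(1)=\mathbb E[a_k\sigma_b^{2l}]+o(1)=\zeta_k\,\mathbb E\sigma_b^{k+2l}+o(1).$$

Let $(\Delta,\sigma)$ be any subsequential limit in law of the tight sequence $(\langle b,X\rangle,\sigma_b(X))$. By uniform integrability, $\mathbb E[\Delta^k\sigma^{2l}]=\zeta_k\mathbb E\sigma^{k+2l}$ for all $k,l$. Polynomials in $\sigma^2$ are dense in $C[0,1]$, so $\mathbb E[\Delta^k\mid\sigma]=\zeta_k\sigma^k$ for all $k$. Thus $(\Delta,\sigma)$ has the law of $(\sigma\xi,\sigma)$.

Finally, $S_v^2=a_2$, so (9) gives $S_v(X)-\sigma_b(X)\to0$ in probability. Along the subsequence, both pairs in (3) therefore converge to the same law. Hence the distance in (3) tends to zero. ∎

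## D Proofs of Lemma 5, Lemma 6 and Corollary 9

### D.1 Proof of Lemma 5

Choose $h\in(0,1]$ such that $|e^{z^2(t^2-s^2)/2}-1|\le1/2$ whenever $|z|\le4R$, $0\le s\le2L+1$ and $|t-s|\le h$. For $s\in\{0,h,\dots,\lceil2L/h\rceil h\}$, let $\chi_s(t)=(1-|t-s|/h)_+$.

Let $\mathcal W$ be the set of sums of at most $m^2$ vectors $\pm u/m$, with $u\in V$, that have norm at most 2. The list consists of all pairs

$$g(x)=\langle w,x\rangle,\qquad\omega(x)=\chi_s(S_v(x)),$$

with $w\in\mathcal W$, $v\in V^m$ and $s$ in the grid. It has the stated size. Each pair is a candidate, because $U=\eta+\langle\gamma_0-w,X\rangle$ is $4L$-sub-Gaussian.

*Choice of $w$ and $v$.* We use the greedy argument of Frieze and Kannan (1999). Start from $b=\gamma_0$. While some $u\in V$ has $|\langle b,u\rangle|>1/m$, replace $b$ by $b-\mathrm{sign}(\langle b,u\rangle)u/m$. Each step decreases $\|b\|^2$ by more than $1/m^2$. The process therefore stops within $m^2$ steps at $b=\gamma_0-w\in\mathbb B$, with $w\in\mathcal W$. Take $v$ satisfying (3) for this $b$, and write $S=S_v(X)$.

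*Choice of $s$.* Since $\mathbb ES^2\le L^2$, we have $\Pr(S\le2L)\ge3/4$. The functions $\chi_s$ sum to one on $[0,2L]$. So some $s$ satisfies

$$\mathbb E\chi_s(S)\ge c_0:=\frac3{4(\lceil2L/h\rceil+1)}.$$

*Absence of zeros.* For $|z|\le4R$, the choice of $h$ gives

$$\big|\mathbb E[\chi_s(S)e^{zS\xi}]\big|=\big|\mathbb E[\chi_s(S)e^{z^2S^2/2}]\big|\ge c_2:=\tfrac12c_0\,e^{-8R^2(2L+1)^2}.$$

We compare this with $A(z)=\mathbb E[\chi_s(S)e^{z\langle b,X\rangle}]$. The variable $\langle b,X\rangle$ is $L$-sub-Gaussian, and $S\le2L+2$ wherever $\chi_s(S)>0$. So there is $B'=B'(L,R)$ such that clipping $\langle b,X\rangle$ and $S\xi$ at $B'$ changes each expectation by at most $c_2/4$.

The function $(y,t)\mapsto\chi_s(t)e^{z[y]_{B'}}$ is bounded and Lipschitz, with constants depending only on $L$ and $R$. By (3), the two clipped expectations differ by at most $C(L,R)\,\alpha$. Choose $\alpha$ so that this is at most $c_2/4$. Then $|A(z)|\ge c_2/4$ on $\{|z|\le4R\}$, so the candidate is $c_0$-good. ∎

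### D.2 Proof of Lemma 6

Let $\alpha'=\alpha/10$, and take $m$ from Theorem 4 for $(L,\alpha')$. Let $P$ be the law of $X$ and $\hat P$ the empirical law. We first show that $\rho_m(\hat P,P)\le\alpha'$ with the stated probability.

For $N'\ge Cp$, the empirical second moment matrix has operator norm at most $2L^2$ with probability at least $1-2e^{-N'/C}$. This follows from Bernstein's inequality on a net of the sphere, as in Vershynin (2018, Section 4.6). On this event, under both $P$ and $\hat P$, the pair $(\langle b,X\rangle,S_v(X))$ has second moment at most $4L^2$. Moving each of $b,v_1,\dots,v_m$ by at most $\tau$ moves this pair by at most $2L\tau$ in $L^2$.

Up to a total error $\alpha'/2$, we may therefore restrict the supremum defining $\rho_m$ in two ways. First, we restrict $(b,v)$ to a fixed net of size at most $(3/\tau)^{p(m+1)}$, with $\tau=\tau(L,\alpha)$. Second, by Markov's inequality and the Arzelà–Ascoli theorem, we restrict the test functions to a fixed finite set whose size depends only on $L$ and $\alpha$. Hoeffding's inequality and a union bound now prove the claim for $N'\ge Cp$.

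Fix a sequence of $L$-sub-Gaussian laws on $\mathbb R^p$ that is dense among all such laws in the Wasserstein-1 distance. For each, fix an $(m,\alpha')$-Lindeberg set from Theorem 4. Return the set belonging to the first law $P'$ with $\rho_m(\hat P,P')\le2\alpha'$, or $\{0\}$ if there is none.

If $\rho_m(\hat P,P)\le\alpha'$, such a $P'$ exists by density, and $\rho_m(P,P')\le3\alpha'$. By (5), the returned set is an $(m,10\alpha')$-Lindeberg set for $P$. ∎

### D.3 Proof of Corollary 9

Build $\mathcal W$ as in Appendix D.1 from the coordinate vectors, and take $\omega\equiv1$. The greedy argument gives $w\in\mathcal W$ such that $b=\gamma_0-w$ satisfies $\|b\|\le1$ and $\|b\|_\infty\le1/m$.

The joint cumulant of $k$ coordinates is bounded in terms of $k$ and $L$. It vanishes unless their indices form a connected set in the graph. Each index occurs in at most $C(k,D)$ connected $k$-tuples, and $|b_{i_1}\cdots b_{i_k}|\le k^{-1}\sum_j|b_{i_j}|^k$. So for $k\ge3$, the $k$-th cumulant of $\langle b,X\rangle$ is at most $C\sum_i|b_i|^k\le Cm^{2-k}$ in absolute value.

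As $m\to\infty$, every subsequential limit of such variables $\langle b,X\rangle$ is therefore Gaussian, and their transforms converge locally uniformly along the subsequence. Hence, for some $m=m(L,R,D)$, the transform $A$ has no zero in $\{|z|\le4R\}$. The list has at most $(2p+1)^{m^2}$ elements, and Theorem 3 applies with $c_0=1$. ∎

## E Proof of Theorem 7

We use Le Cam's method. If two priors fix values of $\theta_0$ that are $2t$ apart, and the resulting laws of the data are within $\beta$ in total variation, then $\mathcal R(t)\ge(1-\beta)/2$. In each part we compare both laws with a common law $Q$. In parts 1 and 2 the law of $X$ is fixed, so the unlabeled data carry no information.

### E.1 The Gaussian barrier

Let $X\sim N(0,I_p)$, and draw $u$ uniformly from $\{\pm p^{-1/2}\}^p$. Put $\lambda^2=c'\min\{1,\sqrt p/n\}$, with $c'\le1/4$, and $t=\lambda^2/(1+\lambda^2)$. The two hypotheses are

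$$T=\lambda\langle u,X\rangle+\eta,\qquad Y=\pm\big(\lambda\langle u,X\rangle-tT\big)+\epsilon,$$

so that $\theta_0=\mp t$. Under both, $(T,Y)\sim N(0,\mathrm{diag}(1+\lambda^2,1+t))$. Let $Q$ give $(T,Y)$ this law independently of $X$.

Under either sign, the squared multiple correlation between $\langle u,X\rangle$ and $(T,Y)$ is $\varrho=2\lambda^2/(1+2\lambda^2)\le1/2$. By Mehler's expansion, the one-observation likelihood ratios satisfy

$$\mathbb E_Q[\ell_u\ell_{u'}]=\sum_{k\ge0}(\varrho\langle u,u'\rangle)^k=(1-\varrho\langle u,u'\rangle)^{-1}.$$

For independent draws $u,u'$, the variable $O=\sqrt p\,\langle u,u'\rangle$ is 1-sub-Gaussian. We have $n\varrho\le2c'\sqrt p$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. So the $\chi^2$ divergence of either mixture from $Q$ satisfies

$$1+\chi^2=\mathbb E(1-\varrho\langle u,u'\rangle)^{-n}\le\mathbb E\exp(2c'|O|+4c'^2O^2)\le5/4$$

for a small universal $c'$. Each mixture is then within $1/4$ of $Q$ in total variation. Since $t\ge\lambda^2/2$, part 1 follows.

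### E.2 The dimension barrier

Let $q=\lfloor p/2\rfloor$ and $X=3(\eta'_1,\dots,\eta'_q,G)$, where $\eta'_j\sim\nu$ and $G\sim N(0,I_q)$ are independent. Append a zero coordinate if $p$ is odd. Draw an index $j_*$ uniformly from $\{1,\dots,q\}$ and draw $u\sim N(0,I_q/q)$. Set

$$T=\eta'_{j_*}+\langle u,G\rangle+\eta,\qquad Y=\eta'_{j_*}+\epsilon\quad\text{or}\quad Y=\eta+\epsilon .$$

These hypotheses have $\theta_0=0$ and $\theta_0=1$. The constraint $\|\gamma_0\|\le1$ holds with prior probability tending to one, so conditioning on it changes the mixtures by $o(1)$.

Let $\mathbf G$ be the observed $n\times q$ Gaussian matrix. Given $\mathbf G$, the vector $\mathbf Gu$ is $N(0,\mathbf G\mathbf G^\top/q)$, and

$$\mathbb E\|\mathbf G\mathbf G^\top/q-I_n\|_F^2=n(n+1)/q\to0.$$

At a cost of $o(1)$ in total variation, we may therefore replace $\langle u,G\rangle$ by a fresh standard normal $\xi$ in each observation. Exchanging $\eta$ and $\eta'_{j_*}$ shows that $(T,Y)$ then has the same law under both hypotheses. Let $Q$ give $(T,Y)$ this law independently of $X$.

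We finish with the soft covering argument of Wyner (1975). Under either hypothesis, the likelihood ratio against $Q$ is $q^{-1}\sum_j\ell_j$, where $\ell_j$ is the $n$-observation ratio for $j_*=j$. Under $Q$, given all treatments and outcomes, the $\ell_j$ are i.i.d. with mean one.

By data processing and the Gaussian channel bound, the mutual information between $\eta'_j$ and $(T,Y)$ in one observation, given $j_*=j$, is at most

$$I(\eta'_j;\ \eta'_j+\xi,\ \eta'_j+\epsilon)\le\tfrac12\log3<0.6 .$$

The law of large numbers under the joint law gives $\mathbb E_Q[\ell_j\mathbf 1\{\ell_j>e^{0.6n}\}]\to0$. The truncated variables $\ell_j\mathbf 1\{\ell_j\le e^{0.6n}\}$ have conditional variance at most $e^{0.6n}$. Therefore

$$\mathbb E_Q\Big|\frac1q\sum_j\ell_j-1\Big|\le o(1)+(e^{0.6n}/q)^{1/2}\to0,$$

which proves part 2.

### E.3 The design barrier

Draw $u$ uniformly from the unit sphere. With independent $\eta'\sim\nu$ and $G\sim N(0,I_p)$, let

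$$X=\eta'u+(I-uu^\top)G,\qquad T=\langle u,X\rangle+\eta=\eta'+\eta .$$

Given $u$, the vector $X$ is sub-Gaussian with covariance $I_p$. Put $D=(\eta'-\eta)/2$ and $\lambda=2a/\sqrt n$. The two hypotheses are

$$Y=\lambda T/2\pm\lambda D+\epsilon .$$

They read $Y=\lambda\eta'+\epsilon$ and $Y=\lambda\eta+\epsilon$, so $\theta_0=0$ and $\theta_0=\lambda$ respectively. Let $Q$ be the law of the data when $Y=\lambda T/2+\epsilon$. Index the labeled observations first, and let $\mathcal F$ be generated by all $n+N$ covariate vectors and all $n$ treatments. We claim that

$$\mathbb E[D_1D_2\mid\mathcal F]\to0\quad\text{in }L^2.\tag{10}$$

*The claim implies part 3.* Let $\mathbf D$ and $\tilde{\mathbf D}$ be conditionally independent draws from the law of $(D_1,\dots,D_n)$ given $\mathcal F$. By exchangeability and (10),

$$\mathbb E\langle\mathbf D,\tilde{\mathbf D}\rangle^2\le n\,\mathbb ED_1^4+n^2\,\mathbb E\big(\mathbb E[D_1D_2\mid\mathcal F]\big)^2=o(n^2).$$

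Since $\mathbb ED_1^2=1/2$, the event $\|\mathbf D\|^2\le n$ has probability tending to one. For either sign, let $\Lambda$ be the density, with respect to $Q$, of the part of the mixture on which this event holds. Then $\mathbb E_Q\Lambda\to1$. Integrating out the Gaussian outcome noise gives

$$\mathbb E_Q\Lambda^2=\mathbb E\big[e^{\lambda^2\langle\mathbf D,\tilde{\mathbf D}\rangle}\mathbf 1\{\|\mathbf D\|^2\le n,\ \|\tilde{\mathbf D}\|^2\le n\}\big]\to1,$$

because the exponent is bounded by $4a^2$ on the indicated event and tends to zero in probability. So both mixtures are within $o(1)$ of $Q$.

*Proof of (10).* Let $\mathcal G$ be generated by the pairs $(X_t,\eta'_t)$ for $3\le t\le n+N$. Let $u_0$ be the projection of $u$ onto the span of these $X_t$. It is $\mathcal G$-measurable, because $\langle u,X_t\rangle=\eta'_t$. By rotational invariance, given $\mathcal G$,

$$u=u_0+(1-\|u_0\|^2)^{1/2}u_1,$$

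where $u_1$ is uniform on the unit sphere of the orthogonal complement of the span. This complement has dimension $p'=(1-o(1))p$.

The Gram matrix of these $X_t$ dominates a Wishart matrix of size $n+N-2$ with $p-1$ degrees of freedom. Its least eigenvalue is therefore at least $p/2$ with probability tending to one. On that event $\|u_0\|^2\le(2/p)\sum_t(\eta'_t)^2$, so $\|u_0\|\to0$ in probability.

For $x=(x_1,x_2)$, let $h(s\mid x)$ be the density at $s\in\mathbb R^2$ of $(\langle u,x_1\rangle,\langle u,x_2\rangle)$ given $\mathcal G$. Let $\varphi$ be the $N(0,I_2)$ density. Two coordinates of $\sqrt{p'}\,u_1$ have density proportional to $(1-\|y\|^2/p')_+^{(p'-4)/2}$. This density is continuous for large $p'$ and converges to $\varphi$ locally uniformly.

Take independent standard Gaussian vectors $Z=(Z_1,Z_2)$, independent of $(u,\mathcal G)$. Then $\langle u_0,Z_i\rangle\to0$ in probability. The Gram matrix of their projections onto the complement, divided by $p'$, tends to $I_2$. Hence, for every $s$,

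$$h(s\mid Z)/\varphi(s)\to1\quad\text{in probability}.\tag{11}$$

Let $P_s$ be the law of $(X_1,X_2)$ given $\mathcal G$ and $(\eta'_1,\eta'_2)=s$. The formula for $X$ defines $P_s$ for every $s$ and shows that it is weakly continuous in $s$. The pair $(\langle u,Z_1\rangle,\langle u,Z_2\rangle)$ is $N(0,I_2)$ and independent of $(u,\mathcal G)$, and conditioning on its value $s$ gives $Z$ the law $P_s$. By Bayes' formula, for almost every $s$, the law $P_s$ has density $h(s\mid\cdot)/\varphi(s)$ with respect to the law of $Z$.

By continuity and Fatou's lemma, $P_s$ dominates the measure with this density for *every* $s$. Thus

$$\mathrm{TV}\big(P_s,\mathrm{law}(Z)\big)\le1-\mathbb E\big[\min\{1,h(s\mid Z)/\varphi(s)\}\mid\mathcal G\big].$$

By (11), the right side tends to zero in mean. Now integrate over $s\sim\nu\otimes\nu$. The joint law of $\mathcal G,X_1,X_2,\eta'_1,\eta'_2$ is within $o(1)$, in total variation, of a law under which $(\eta'_1,\eta'_2)\sim\nu\otimes\nu$ is independent of the rest.

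Adjoin the independent noises $\eta_1,\dots,\eta_n$ to both laws. Under the second law, exchanging $\eta_1$ and $\eta'_1$ preserves the distribution, fixes all covariates and treatments, and changes the sign of $D_1D_2$. So $\mathbb E[FD_1D_2]=0$ under that law, for every $\mathcal F$-measurable $F$ with $|F|\le1$.

The variable $D_1D_2$ has the same finite second moment under both laws. Hence, under the true law, $\mathbb E[FD_1D_2]\to0$ uniformly over such $F$. This is the convergence (10) in $L^1$. Since $D_1D_2$ has a fixed finite fourth moment, it also holds in $L^2$. ∎
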